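# Sequential Causal Discovery Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCD algorithm of Lee, Yang and Park learns a Bayesian network with a known variable ordering from one small independence test per pair of variables. Its tests depend on earlier answers, so it takes about $n$ rounds on $n$ variables. We ask whether these rounds can be avoided, and show that they essentially cannot. For networks with a fixed in-degree bound $d$ and small Markov blankets, learning in $r$ rounds with conditioning sets of size $k$, where $rk\le n$, takes $(n/rk)^d$ tests, up to a polynomial factor whose degree does not depend on $d$. The lower bound holds for randomized algorithms that also see small marginal tables to any positive tolerance. It holds on networks that SCD learns from $O(\log n)$ samples. We give a matching algorithm, and a variant whose number of rounds is less than twice the depth of the network.

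## 1 Introduction

Bayesian networks are often learned by conditional independence (CI) tests, and one wants three things from these tests. They should be few, to save time. Their conditioning sets should be small, to save data. They should also come in few batches, because a batch can be evaluated in parallel or in one pass over the data.

When a variable ordering is known and the Markov blankets are small, any two of these can be had. Conditioning on all predecessors gives few tests in one batch. Trying every possible parent set gives small tests in one batch. The Sequential Causal Discovery (SCD) algorithm of Lee, Yang and Park [1] gives few small tests, but needs a new batch for each variable.

We ask whether all three can be had together. They cannot, even at bounded degree. For all constants $a,\delta>0$ there is a degree bound at which every algorithm with $n^a$ tests satisfies

$$(\text{number of rounds})\times(\text{largest conditioning set})=\Omega(n^{1-\delta}).$$

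## 2 Bayesian Networks

A network has $n$ discrete variables, a directed acyclic structure $S$, and a distribution *faithful* to $S$: its conditional independences are exactly the d-separations of $S$. A topological ordering $\prec$ is given.

We write $\Pi_Y$ for the parents of $Y$ and call $\Pi_Y\cup\{Y\}$ the *family* of $Y$. A set is *ancestral* if it contains the parents of its members. The *moral graph* of an ancestral set $A$ joins two nodes when they lie together in the family of a node of $A$. The neighbours of $X$ in this graph form its Markov blanket $MB_A(X)$. The *depth* of $S$ is the number of nodes on a longest directed path. Logarithms are binary.

For $1\le d\le k\le n$, let $\mathcal N(n,d,k)$ be the class of networks with in-degree at most $d$ and blankets of size at most $k$. A *test* reports correctly whether $X\perp Y\mid Z$, and its *order* is $|Z|$. The tests of a *round* are chosen using only the answers from earlier rounds. For $1\le r\le n$ rounds we put

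$$\lambda=\frac{n}{rk}.$$

SCD takes the variables $Y$ in order. With $A$ the set of predecessors of $Y$, it adds $X\to Y$ for $X\in A$ exactly when $X\not\perp Y\mid MB_A(X)$. It learns $\mathcal N(n,d,k)$ with $\binom n2$ tests of order at most $k$ in $n-1$ rounds.

The two one-round methods above are standard; see [2] for the first and [3] for a version of the second. Franquesa Monés, Zhang and Uhler [2] bound the number of tests when their order is unrestricted. Korhonen, Fomin and Parviainen [4] trade the number of tests against their order for Markov networks. Choo and Shiragur [5] study rounds of interventions. We know of no earlier lower bound on rounds of observational tests with a given ordering. In this setting, restricting only the order or only the rounds leaves $\binom n2$ tests sufficient.

We use three published facts.

- **Moralization [6].** A set $Z$ d-separates $U$ from $U'$ if and only if it separates them in the moral graph of the smallest ancestral set containing $U\cup U'\cup Z$.
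- **Faithfulness [7, Theorem 7].** For a fixed structure and fixed finite state spaces of size at least two, the conditional probability tables giving unfaithful distributions have Lebesgue measure zero.
- **Expanders [8].** There is a constant $\gamma\ge1$ such that, for every even $w\ge4$, some 3-regular graph on $w$ vertices has this property: each set $U$ with $|U|\le w/2$ has at least $|U|/\gamma$ neighbours outside $U$. (Random graphs serve for large $w$, and connected graphs serve for the finitely many other values.)

## 3 Parallel Causal Discovery

This section gives two ways of reducing the rounds of SCD. Section 4 shows that neither can be improved much.

### 3.1 Block SCD Algorithm

SCD updates the blankets after every variable. Our starting point is that an outdated blanket still screens candidates for parents.

**Theorem 1.** *Let $A\subset A'$ be ancestral sets, $X\in A$ and $Y\in A'\setminus A$. If $X\in\Pi_Y$, then $X\not\perp Y\mid MB_A(X)$. If $X$ has no child in $A'\setminus A$, then $X\perp Y\mid MB_A(X)$.*

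*Proof.* Adjacent nodes are never d-separated. If $X$ has no child in $A'\setminus A$, then $MB_A(X)=MB_{A'}(X)$. This set separates $X$ from $Y$ in the moral graph of $A'$, and so in each of its subgraphs. □

The case $A'=A\cup\{Y\}$ is the test of [1]. Algorithm 1 applies the test to a whole block of variables. A *cover* of a set $C$ is a collection of subsets of $C$, each of size at most $k$, such that every subset of size at most $d$ lies in one of them.

> **Algorithm 1.** *Block SCD*
>
> **Input:** ordering $\prec$, bounds $d,k,r$. **Output:** structure $S$.
>
> Cut the ordering into $\lceil r/2\rceil$ consecutive blocks of nearly equal size. Set $A\Leftarrow\emptyset$. For each block $B$ in turn:
>
> 1. Test $X\perp Y\mid MB_A(X)$ for all $X\in A$ and $Y\in B$. Let $C$ consist of $B$ and all $X$ for which some test finds dependence.
> 2. Choose a cover $\mathcal F$ of $C$. For all $Y\in B$, all $X\in C$ with $X\prec Y$, and all $F\in\mathcal F$, test $X\perp Y\mid\{V\in F:V\prec Y,\ V\ne X\}$.
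> 3. Add $X\to Y$ for each pair of step 2 whose tests all find dependence. Set $A\Leftarrow A\cup B$.

**Theorem 2.** *With suitable covers, Algorithm 1 learns $\mathcal N(n,d,k)$ in at most $r$ rounds, using at most*

$$n^2+\frac{6dn^2}{r}\,(50\,d\lambda)^d$$

*tests of order at most $k$. If $rk\ge6dn$, it tests each pair at most twice.*

*Proof.* We use induction on the blocks, so assume the structure on $A$ is correct. By Theorem 1, $C$ consists exactly of $B$ and the parents of its members. A parent of $Y$ is found dependent on $Y$ in every test. If $X\prec Y$ is not a parent, take $F\supseteq\Pi_Y$. The corresponding conditioning set contains $\Pi_Y$ and consists of predecessors of $Y$, so it d-separates $X$ from $Y$. Hence the structure on $A\cup B$ is correct.

Step 1 is empty for the first block, so there are at most $2\lceil r/2\rceil-1\le r$ rounds. Each block has at most $3n/r$ nodes, which gives $|C|\le(d+1)3n/r\le6dn/r$.

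If $|C|\le k$, take $\mathcal F=\{C\}$. This always applies when $rk\ge6dn$. Otherwise split $C$ into $p\le3d|C|/k$ parts of size at most $\lfloor k/d\rfloor$, and take all unions of $d$ parts. Then

$$|\mathcal F|\le(ep/d)^d\le(18e\,d\lambda)^d\le(50\,d\lambda)^d .$$

Step 1 uses at most $\binom n2$ tests in total, and so does step 2 over the blocks with $|C|\le k$. The other blocks involve at most $6dn^2/r$ pairs in step 2, each tested $|\mathcal F|$ times. □

### 3.2 Variant Algorithm

In a shallow network it is better to add at once every node whose parents have already been added.

> **Algorithm 2.** *Level SCD*
>
> **Input:** ordering $\prec$, bound $d$. **Output:** structure $S$.
>
> Set $A\Leftarrow\emptyset$. Until $A$ contains all nodes:
>
> 1. For each $Y\notin A$, compute $C_Y=\{X\in A: X\prec Y,\ X\not\perp Y\mid MB_A(X)\}$.
> 2. For each such $Y$ with $|C_Y|\le d$, test $X\perp Y\mid C_Y$ for all $X\prec Y$ outside $A$. Accept $Y$ if all these tests find independence.
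> 3. Add every accepted $Y$ to $A$, with parent set $C_Y$.

**Theorem 3.** *Algorithm 2 learns a network of depth $D$ in $\mathcal N(n,d,k)$ in at most $2D-1$ rounds, using at most $D\binom n2$ tests of order at most $k$.*

*Proof.* Assume that $A$ is ancestral and its structure is correct. If $\Pi_Y\subseteq A$, Theorem 1 with $A'=A\cup\{Y\}$ gives $C_Y=\Pi_Y$, so $Y$ is accepted. If $Y$ has a parent outside $A$, it cannot pass the test against that parent. Thus each iteration adds exactly the sources of $S-A$, with their correct parents. There are $D$ iterations, each tests a pair at most once, and step 1 of the first is empty. □

## 4 Lower Bound Results

Practical algorithms also use the values of test statistics, so we prove the lower bound for a stronger kind of query. Fix any tolerance $\varepsilon>0$, which may depend on $n$. A *probe* names a set $Z$ of at most $k$ variables. The answer consists of:

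- the list of all true statements $U\perp U'\mid Z$, for sets $U,U'$ of any size;
- the joint table of $Z$, correct to within $\varepsilon$ in total variation.

As with statistical queries [9], an algorithm must work for every admissible choice of answers. One probe answers all tests with conditioning set $Z$.

**Theorem 4.** *Put $c=80\gamma$. Let $d\ge2$, $k\ge3d+4$ and $\lambda>c$. There is a collection of networks in $\mathcal N(n,d,3d+4)$, with a common ordering and depth at most $4rd\log n$, such that:*

1. *SCD, with a constant threshold on empirical conditional mutual information, learns each of them from $2^{O(d^2)}\log n$ samples with probability at least $1-1/n$.*
2. *If a randomized algorithm makes at most $T$ probes in $r$ rounds and learns each of them with probability at least $1/2$, then*
$$T\ge\frac1n\Big(\frac{\lambda}{c}\Big)^{d-1}.$$

Three ingredients of the proof come from earlier work. Hiding runs of a path power by random relabelling is used in [4]. Revealing a random instance round by round is a standard method for parallel lower bounds [10]. Parities are the standard way to defeat statistical queries, including those on graphical models [9, 11].

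The difficulty here is that any node of the learned part can be cut off from the rest of that part by a small set, and then tested against distant nodes. We must show that such tests reveal nothing about the distant structure.

### 4.1 Networks

Put $h=d-1$, $m=rh+1$ and $w=2\lfloor n/(10m)\rfloor$. Since $n>crk\ge40m$ and $2\le m\le 2rh$, we have $8\le w\le n/10$ and $w\ge n/(20rh)$. Hence

$$\frac{4\gamma k}{hw}\le\frac c\lambda<1. \tag{1}$$

Let $H$ be a 3-regular expander on $\{1,\dots,w\}$ as in Section 2.

**Frame.** The known part of the structure has $m$ *stages*. Each stage consists of:

1. a balanced binary tree directed away from its root, whose $w$ leaves, the *carriers*, are identified with the vertices of $H$;
2. for each edge of $H$, a node whose parents are the two carriers on that edge;
3. a balanced binary tree directed towards its root, whose leaves are these $3w/2$ edge nodes.

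An arc runs from the second root of each stage to the first root of the next. A stage has $5w-2$ nodes, and we add isolated nodes to reach $n$. Fix any topological ordering of this frame. Every node of a stage is an ancestor of every node of all later stages.

**Hidden arcs.** Let $\pi=(\pi_1,\dots,\pi_m)$ be permutations of $\{1,\dots,w\}$. Write $v_{i,s}$ for carrier $\pi_i(s)$ of stage $i$, and call $v_{1,s},\dots,v_{m,s}$ a *strand*. The structure $S_\pi$ is the frame together with the *hidden arcs*

$$v_{l,s}\to v_{i,s}\qquad(1\le i-l\le h).$$

These arcs respect the ordering and do not change the ancestor relation. The hidden parents of a carrier are pairwise adjacent.

All in-degrees are at most $h+1=d$. The blanket of a carrier consists of its frame parent, three edge nodes, three neighbours in $H$, at most $2h$ nodes of its strand, and the frame parents of at most $h$ hidden children. This makes at most $3h+7=3d+4$ nodes. Other blankets have at most $2h+3$ nodes. A directed path has at most $2\log w+5\le2\log n$ nodes in each stage, so the depth is at most $4rd\log n$.

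**Distribution.** A *link* is a node $Y$ together with an input set. The input set is either one frame parent of $Y$, or the nonempty set of all hidden parents of $Y$. Independently for each link, every input node receives a fresh fair bit, and $Y$ receives the parity of these bits, flipped with probability $1/4$. Every proper subset of the bits of a link is uniformly distributed.

The value of a node is the tuple of its bits, of which there are at most $d+4$. An isolated node holds one fair bit. Bits of a hidden link are labelled by the stage of its node $Y$, so the state spaces do not depend on $\pi$. This defines a strictly positive distribution $Q_\pi$ that factorizes according to $S_\pi$.

Let $X\in\Pi_Y$ and let $A$ be the set of predecessors of $Y$. The other inputs of the link that uses $X\to Y$ are adjacent to $X$, so they lie in $MB_A(X)$. Conditional mutual information is additive over independent links. Under $Q_\pi$ we therefore have

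$$I(X;Y\mid MB_A(X))\ge1-H_2(1/4)>1/6,$$

where $H_2$ is the binary entropy. By [7] and continuity, we can choose $P_\pi$ faithful to $S_\pi$ and within $\varepsilon$ of $Q_\pi$, with all these quantities still above $1/6$. The networks of Theorem 4 are the pairs $(S_\pi,P_\pi)$.

*Proof of Theorem 4, part 1.* An error-free run of SCD evaluates $\binom n2$ fixed statistics. Each is zero for a non-arc and exceeds $1/6$ for an arc. Each involves at most $3d+6$ variables, and so a table of $2^{O(d^2)}$ cells. By Hoeffding's inequality, a union bound and continuity of entropy, $2^{O(d^2)}\log n$ samples estimate all of them with error below $1/12$, with probability at least $1-1/n$. On this event, induction along the ordering shows that SCD with threshold $1/12$ follows the error-free run. □

### 4.2 Lower Bound

**Information propagation analysis.** Fix a set $Z$ with $|Z|\le k$. We first identify the carriers that $Z$ can cut off.

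**Definition 1 (Core).** *Suppose a stage has $z$ carriers in $Z$. If $z\le w/(4\gamma)$, its* core *is the largest component of $H$ after these carriers are deleted. Otherwise its core is empty. A carrier outside the core of its stage is* exposed.

Cores depend on $Z$ but not on $\pi$.

**Lemma 1.** *A nonempty core has more than $w/2$ carriers. At most $4\gamma k$ carriers are exposed, and fewer than $h$ stages have an empty core.*

*Proof.* Consider a stage with $z\le w/(4\gamma)$. If $U$ is a union of components of $H-Z$ and $|U|\le w/2$, then expansion gives $|U|\le\gamma z$.

Suppose no component has more than $w/2$ vertices. Then each has at most $\gamma z$. Since $w-z>\gamma z$, adding components one at a time gives a union with $\gamma z<|U|\le2\gamma z\le w/2$, a contradiction. So the core has more than $w/2$ carriers, and the other components have at most $\gamma z$ in total. At most $(\gamma+1)z\le4\gamma z$ carriers of this stage are exposed.

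A stage with empty core has $w<4\gamma z$ exposed carriers. Summing over stages gives at most $4\gamma k$, which is less than $hw$ by (1). □

**Definition 2 (Quiet probe).** *For $j\ge1$, the set $Z$ is* $j$-quiet *for $\pi$ if every carrier in a stage after $j$ has an unexposed hidden parent.*

**Lemma 2.** *If $Z$ is $j$-quiet for $\pi$, then $Z$ and $\pi_1,\dots,\pi_j$ determine both the marginal of $Q_\pi$ on $Z$ and all d-separations of $S_\pi$ with conditioning set $Z$.*

*Proof.* Each hidden link of a carrier after stage $j$ has an input outside $Z$. Its bits inside $Z$ are therefore fair, mutually independent, and independent of all other links. The remaining links are determined by $\pi_1,\dots,\pi_j$. This proves the claim about the marginal.

Now fix $U,U'$, and let $A$ be the smallest ancestral set containing $U\cup U'\cup Z$. It does not depend on $\pi$. Let $t$ be the last stage meeting $A$, with $t=0$ if there is none. All stages before $t$ lie in $A$.

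Let $M$ be the moral graph of $A$ in $S_\pi$. Let $M_j\subseteq M$ be its moral graph after the hidden arcs into stages after $j$ are deleted. The graph $M_j$ depends on $\pi$ only through $\pi_1,\dots,\pi_j$. If $t\le j$, then $M=M_j$ and we are done. Assume $t>j$.

Let $R$ be the union of the cores of the stages before $t$. It is disjoint from $Z$, and it is nonempty by quietness at stage $j+1$. Let $W$ consist of $R$, the carriers of $A$ in stages after $j$, and the frame parents of those carriers. Let $M^*$ be $M_j$ with $W$ made into a clique. Since $W$ does not depend on $\pi$, it suffices to show that $M-Z$ and $M^*-Z$ have the same components. We do so in three steps.

1. *The set $R$ is connected in $M-Z$.* In each stage before $t$, the ends of every edge of $H$ have a common child in $A$, so they are adjacent in $M$. Hence each core is connected. By Lemma 1, successive nonempty cores are at most $h$ stages apart, and each meets more than half of the strands. Some strand meets both, so a hidden arc joins them.

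2. *The ends of every edge of $M^*-Z$ are connected in $M-Z$.* Let $v\in A$ be a carrier in a stage after $j$. Its family is a clique of $M$ that contains $v$, its frame parent, and an unexposed hidden parent. That hidden parent lies in a stage before $t$, and so in $R$. By step 1, all of $W\setminus Z$ lies in one component of $M-Z$. Edges of $M^*$ not inside $W$ already belong to $M$.

3. *The ends of every edge of $M-Z$ are connected in $M^*-Z$.* We need only consider an edge outside $M_j$. It lies in the family of a carrier $v_{i,s}\in A$ with $i>j$. Let $u$ be one of its ends. Either $u\in W$, or $u=v_{l,s}$ with $i-h\le l\le j$. In the second case $u$ is also a hidden parent of $v_{j+1,s}$. The hidden parents of $v_{j+1,s}$ form a clique of $M_j$, and by quietness one of them lies in $R$. In both cases $u$ lies in the component of $M^*-Z$ that contains the clique $W\setminus Z$. The same holds for the other end.

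The moralization criterion completes the proof. □

*Proof of Theorem 4, part 2.* We answer each probe with the true CI statements of $P_\pi$ and the table of $Q_\pi$, which is admissible. Choose $\pi_1,\dots,\pi_m$ independently and uniformly. By averaging, fix the coins of the algorithm so that it succeeds with probability at least $1/2$ over $\pi$.

Define an *ideal run* as follows. In round $\rho$, a probe $Z$ receives the answer that Lemma 2 determines from $Z$ and $\pi_1,\dots,\pi_{\rho h}$. If no extension of these permutations makes $Z$ $\rho h$-quiet, it receives a fixed default answer. The run stops if the algorithm is undefined on the answers or would exceed its budget. The real and ideal runs coincide whenever, for each $\rho$, every ideal probe of round $\rho$ is $\rho h$-quiet.

The ideal probes of round $\rho$ depend only on $\pi_1,\dots,\pi_{(\rho-1)h}$. Condition on these permutations and fix one such probe. Let $x_l$ be the number of carriers it exposes in stage $l$.

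For $i>\rho h$, the hidden parents of $v_{i,s}$ lie in stages $i-h,\dots,i-1$, all later than $(\rho-1)h$. They are independent and uniform in their stages. The probe thus fails to be $\rho h$-quiet with probability at most

$$w\sum_{i=\rho h+1}^{m}\ \prod_{l=i-h}^{i-1}\frac{x_l}{w}
\ \le\ w\prod_{q=0}^{h-1}\ \sum_{l\equiv q\ (\mathrm{mod}\ h)}\frac{x_l}{w}
\ \le\ w\Big(\frac{4\gamma k}{hw}\Big)^h
\ \le\ w\Big(\frac c\lambda\Big)^h .$$

The first inequality holds because $h$ consecutive stages meet each residue class once. The second uses Lemma 1 and the inequality of arithmetic and geometric means. The third is (1).

The output of the ideal run depends only on $\pi_1,\dots,\pi_{rh}$, and $rh=m-1$. Given these permutations, the $w!$ choices of $\pi_m$ produce distinct structures. So the ideal output is correct with probability at most $1/w!$, and

$$\frac12\le\frac1{w!}+Tw\Big(\frac c\lambda\Big)^h .$$

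Since $8\le w\le n/10$, this gives $T\ge(\lambda/c)^h/n$. □

**Comparison.** Table 1 collects the bounds.

**Table 1.** Learning $\mathcal N(n,d,k)$ for fixed $d\ge2$, with $k\ge3d+4$ and $\lambda=n/(rk)>c$

| Method | Rounds | Order | Tests |
|---|---|---|---|
| Condition on all predecessors | $1$ | $n-2$ | $\binom n2$ |
| Try all parent sets | $1$ | $d$ | $O(n^{d+2})$ |
| SCD [1] | $n-1$ | $k$ | $\binom n2$ |
| Level SCD, depth $D$ | $2D-1$ | $k$ | $D\binom n2$ |
| Block SCD | $r$ | $k$ | $O(n^2\lambda^d)$ |
| Every algorithm | $r$ | $k$ | $\Omega(\lambda^{d-1}/n)$ |

**Corollary 1.** *Let $d\ge2$ and $3d+4\le k\le n$.*

1. *An algorithm that learns $\mathcal N(n,d,k)$ with at most $n^a$ tests of order at most $k$ in $r$ rounds satisfies*
$$rk\ge\tfrac1c\,n^{1-(a+1)/(d-1)}.$$
2. *For fixed $d$ and $k$, learning with $O(n^2)$ tests of order at most $k$ requires $\Omega(n^{1-3/(d-1)})$ rounds, and $O(n^{1-1/(d+1)})$ rounds suffice.*
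3. *Let $d=\lceil\log n\rceil+1$ and fix $a\ge3$. On the networks of depth at most $D$ in $\mathcal N(n,d,k)$, the least number of rounds with $n^a$ tests of order at most $k$ is $\min\{D,\,n/k\}$, up to a factor $O(\log^2n)$.*

*Proof.* Part 1 is immediate if $\lambda\le c$, and otherwise it rearranges Theorem 4. Part 2 follows from Theorem 4 and from Theorem 2 with $r=\lceil n^{1-1/(d+1)}\rceil$.

For the lower bound in part 3, suppose $r\le D/(4d\log n)$. Then either $\lambda\le c$, or the networks of Theorem 4 have depth at most $D$ and force $\lambda\le c\,2^{a+1}$. In both cases $r=\Omega(n/k)$. For the upper bound, take the best of SCD, Algorithm 2, and Algorithm 1 with $r=\lceil6dn/k\rceil$ when this is at most $n$. □

## 5 Conclusion and Future Work

Few tests with small conditioning sets require many rounds, whichever algorithm chooses the tests. SCD and the method that conditions on all predecessors lie at the two ends of one trade-off, $rk\approx n$, and Block SCD covers the range between them. Below this curve the number of tests grows like $(n/rk)^d$, even on networks that SCD learns from logarithmically many samples. Three questions remain open.

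- **Exact exponent:** Theorems 2 and 4 differ by a factor $d^{O(d)}n^{O(1)}$. Removing it would give the constant in the round bound $n^{1-\Theta(1/d)}$ of Corollary 1.
- **Depth:** At bounded degree, the networks that force $r$ rounds have depth $O(r\log n)$. We do not know whether polynomially many tests can always advance about $\log n$ levels per round.
- **Raw data:** Theorem 4 covers CI tests and small marginal tables. It does not cover algorithms that compute other statistics from many variables at once.
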